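# How Many Samples of a Markov Random Field Does One Constrained Sample Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a data distribution conditioned on constraints when the distribution is available only through unconstrained samples, all of which may be infeasible. The data follow a Markov random field on $n$ variables with a known bounded-degree graph and unknown bounded parameters. The constraints are known and arbitrary. We show that $O(\Lambda\log n)$ samples in expectation yield one **exact** constrained sample, where $\Lambda$ bounds the covariance of the target's clique statistics near the true parameters. The probability of feasibility does not enter the bound. Under a quadratic local-lemma condition with weak interactions, $\Lambda$ is constant. The exact algorithm has no running-time guarantee, but a version with error $\varepsilon$ needs only $O(\Lambda\log(n/\varepsilon))$ samples and logarithmically many calls to a sampler for known parameters. It also turns the ordinary training loss of a masked diffusion model into a guarantee for constrained sampling. The sample bounds are optimal in the worst case for $\Lambda\le n^{1-\Omega(1)}$. Without knowledge of the graph, $\Omega(n)$ samples can be necessary even when $\Lambda=1$.

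## 1 Introduction

A generative model is often trained before anyone specifies the constraints that its outputs must satisfy. The desired output follows the data distribution $p$ conditioned on a feasible set $\mathcal F$. With many constraints, $p(\mathcal F)$ is typically exponentially small, so the training set contains no feasible example. How much data, or how accurate a model, is needed to sample from $p(\cdot\mid\mathcal F)$?

Anonymous (2026) approach constrained sampling by combining masked diffusion with partial rejection sampling (PRS). Their corrected sampler is exact if the model supplies the exact conditionals of $p$. For a learned distribution at total variation distance $\delta$ from $p$, their error bound is $\delta/p(\mathcal F)$. An alternative bound requires accuracy on the contexts visited during repair, which ordinary training does not ensure. Conditioning the learned distribution cannot avoid this difficulty. A model can rearrange all the mass inside $\mathcal F$ at a total variation cost of only $p(\mathcal F)$.

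Classical PRS suggests another possibility. For independent variables, a repair round can copy its replacement values from one fresh data sample. Under the violation and overlap conditions of Guo et al. (2019), logarithmically many samples then give an exact output with no model at all. This is far fewer than the $\Omega(n)$ samples needed to estimate even a product distribution in total variation. Copying fails for correlated data, and it offers no guarantee for general constraints.

We show that the phenomenon extends well beyond PRS. It is governed by the *susceptibility* of the target, which is the largest eigenvalue of the covariance of its local statistics.

**Contributions.** The upper bounds concern Markov random fields with a known bounded-degree graph, a fixed alphabet and bounded parameters.

- We give one algorithm that is exact for every such field and every satisfiable system of hard or soft constraints. It uses $O(\Lambda\log n)$ expected samples, where $\Lambda$ is a local bound on the susceptibility. This is always $O(n\log n)$. It is $O(\log n)$ in a local-lemma regime with weak interactions and no overlap condition. Its computation is unrestricted.
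- We reduce sampling with unknown parameters to $O(\log(n/\varepsilon))$ sampling problems with known parameters, at error $\varepsilon$. The reduction is efficient and tolerates inputs from an imperfect generative model.
- We prove that the susceptibility is a lower bound on every instance whose unconstrained susceptibility is bounded. We also show that neither the logarithm nor knowledge of the graph can be dropped in general.

## 2 Background

### 2.1 Markov random fields and constrained targets

Let $\Omega=\{0,\dots,q-1\}^n$ with $n,q\ge2$, and let $G$ be a graph on $[n]$ of maximum degree at most $d$. A *feature* is a pair $j=(S,y)$, where $S$ is a nonempty clique and $y\in\{1,\dots,q-1\}^S$. Put $T_j(x)=\mathbf 1\{x_S=y\}$, and let $J$ be the number of features. The positive Markov random fields on $G$ are exactly the distributions

$$p_\theta(x)\propto\exp\langle\theta,T(x)\rangle,\qquad \theta\in\mathbb R^J$$

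(Besag, 1974). The data follow $p_\theta$ for an unknown $\theta$ with $\|\theta\|_\infty\le B$. The bound $B$ need not be small, so long-range correlations are allowed. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $q,d,B$. In particular, $J\le Cn$.

Constraints are specified by a known weight $w:\Omega\to[0,\infty)$ that is not identically zero. The *target* is

$$\pi_\theta(x)\propto w(x)\,p_\theta(x).$$

Taking $w=\mathbf 1_{\mathcal F}$ gives $p_\theta(\cdot\mid\mathcal F)$. Other weights describe soft constraints and rewards. We assume no locality of $w$.

### 2.2 Susceptibility

Define the susceptibility and its local bound by

$$\chi(\theta)=\|\mathrm{Cov}_{\pi_\theta}(T)\|_{\mathrm{op}},\qquad 
\Lambda(\theta)=\min\Big\{L\ge1:\ \chi(\theta')\le L\ \text{ whenever }\|\theta'-\theta\|_\infty\le L^{-1/2}\Big\}. \tag{1}$$

The minimum exists by continuity, and every $L\ge\Lambda(\theta)$ satisfies the displayed condition. Since $\chi\le J/4$, we always have $\Lambda\le Cn$.

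A bound on $\chi$ is a form of spectral independence (Anari et al., 2020). Definition (1) requires it under small changes of the parameters, but never after fixing variables. This matters because fixing variables can destroy local-lemma conditions.

We write $\chi_0(\theta)$ for the susceptibility of the data, obtained by taking $w\equiv1$. It is at most one when $G$ has no edges.

## 3 Constrained sampling from unconstrained data

### 3.1 An exact sampler

**Theorem 3.1 (Exact sampling).** *There is an algorithm that takes $G$, $B$, $w$ and independent samples from $p_\theta$, and has the following property. For every $\|\theta\|_\infty\le B$, it stops almost surely and its output has distribution exactly $\pi_\theta$. The number $N$ of samples it reads satisfies*

$$\mathbb EN\le C\,\Lambda(\theta)\log n .$$

*The algorithm is told neither $\theta$ nor $\Lambda(\theta)$. No bound on its computation is claimed.*

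As in rejection sampling, the output distribution averages over the input samples. A second independent output requires fresh data.

With so few samples, a fitted model is usually far from the truth. The proof uses the estimation noise as the randomness of a Markov chain. It has three steps.

*Samples become coins.* The Markov property lets us extract independent coins with biases $a_j=e^{\theta_j}/(1+e^{\theta_j})$. A constant number of samples supplies, on average, one flip of every coin. Write $\ell(u,1)=u$ and $\ell(u,0)=1-u$. For $u\in[0,1]^J$, set

$$\pi^u(x)\propto w(x)\prod_j\ell(u_j,T_j(x)). \tag{2}$$

Then $\pi^a=\pi_\theta$, and $\pi^u=\pi_{\mathrm{logit}(u)}$ for interior $u$.

*Refitting preserves the target.* The weight in (2) is affine in each $u_j$, so replacing $a$ by independent unbiased estimates preserves it in expectation. Consider a round that draws each estimate $u_j$ with its law reweighted by $\ell(u_j,T_j(x))$, where $x$ is the current assignment, and then draws a new assignment from $\pi^u$. For an empirical frequency, this reweighting just replaces one observation by $T_j(x)$. The round therefore refits to fresh data *together with the sampler's own previous output*. It leaves $\pi_\theta$ exactly invariant.

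*Refitting forgets its start even when the data are fixed.* We design the estimates to have width of order $\Lambda^{-1/2}$ and to depend only weakly on $x$. The law of the next estimate is then strongly log-concave. A log-Sobolev inequality shows that, after $O(\log n)$ rounds, the probability of each outcome is nearly the same from all starting points. This holds conditional on the observed coins. The algorithm can thus compute the common part of these distributions without knowing $\theta$, and coupling from the past makes the output exact.

Appendices A–D give the details.

### 3.2 A reduction to known parameters

Omitting the final correction leaves a short loop of refitting and sampling.

**Theorem 3.2 (Efficient reduction).** *In the setting of Theorem 3.1, suppose we are also given $L\ge\Lambda(\theta)$ and $\varepsilon\in(0,1/2)$. Suppose a subroutine, on input $\theta'$, samples $\pi_{\theta'}$ within total variation distance $\varepsilon'$ whenever $\|\theta'-\theta\|_\infty\le L^{-1/2}$. Then $\pi_\theta$ can be sampled within distance $\varepsilon+C\varepsilon'\log(n/\varepsilon)$ using at most*

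$$CL\log(n/\varepsilon)\ \text{ samples}\qquad\text{and}\qquad C\log(n/\varepsilon)\ \text{ subroutine calls}.$$

*The remaining work is an expected $\mathrm{poly}(n,L,\log(1/\varepsilon))$ number of operations on real numbers.*

### 3.3 Recovery of the logarithmic bound of PRS

**Corollary 3.3 (Local-lemma and matroid constraints).** *Let $\|\theta\|_\infty\le B$ and $w=\mathbf 1_{\mathcal F}$. Suppose one of the following holds.*

*(a) The set $\mathcal F$ consists of the assignments avoiding bad events $A_i$, each involving at most $k$ variables. Let $\Delta$ be the maximum degree of the intersection graph of their scopes and the cliques of size at least two. The parameters of these cliques have absolute value at most $p_\star$. The product distribution $\mu$ obtained by setting them to zero satisfies $\mu(A_i)\le p_\star$, and*

$$2000\,p_\star(\Delta+1)^2\le1 .$$

*(b) The data are independent bits, $G$ has no edges, and $\mathcal F$ is the set of bases of a matroid given by an independence oracle.*

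*Then $\Lambda(\theta)=O(1)$, and $O(\log n)$ expected samples give an exact output. Error $\varepsilon$ is achievable with $O(\log(n/\varepsilon))$ samples in expected time $\mathrm{poly}(n,1/\varepsilon)$. In case (a), the constants also depend on $k$ and $\Delta$.*

Case (a) needs no overlap condition. Case (b) includes global constraints, such as forming a spanning tree. The proof is in Appendix E.

## 4 Sampling with a learned model

An algorithm that reads few samples cannot distinguish the data from a good model of the data.

**Corollary 4.1 (Output error of a learned model).** *Run the algorithm of Theorem 3.2, with budget $N=CL\log(n/\varepsilon)$, on samples from any distribution $\hat p$. Its error relative to $\pi_\theta$ increases by at most*

$$\min\Big\{N\,\mathrm{d_{TV}}(p_\theta,\hat p),\ \sqrt{N\,\mathrm{KL}(p_\theta\|\hat p)/2}\Big\}.$$

This follows from data processing, subadditivity of total variation, and Pinsker's inequality. The factor $1/p(\mathcal F)$ is replaced by $N$. The model need not be a Markov field, and it need never generate a feasible assignment.

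Consider a masked diffusion model that reveals tokens one at a time in uniformly random order. Let $\eta$ be its cross-entropy in excess of the optimal denoiser's, summed over the $n$ reveals and averaged over the order and the unconstrained data. The chain rule and convexity give $\mathrm{KL}(p_\theta\|\hat p)\le\eta$. The additional error is therefore $O(\sqrt{\eta L\log(n/\varepsilon)})$, even if the predictions for different masks are mutually inconsistent.

## 5 Lower bounds

The following bounds allow unlimited computation. Their proofs are in Appendix F.

**Theorem 5.1 (Susceptibility is necessary).** *Fix $G$, $w$ and $\theta$ with $\chi=\chi(\theta)>0$.*

*(a) Every algorithm that is exact on a neighborhood of $\theta$ satisfies $\mathbb E_\theta N\ge\chi/\chi_0(\theta)$.*

*(b) There are parameters $\theta_\pm$ at Euclidean distance $4/\sqrt\chi$ from $\theta$ such that*

$$\mathrm{d_{TV}}(\pi_{\theta_+},\pi_{\theta_-})\ge\tfrac34,\qquad \mathrm{KL}(p_{\theta_\pm}\|p_\theta)\le8\bar\chi_0/\chi ,$$

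*where $\bar\chi_0$ is the maximum of $\chi_0$ on the segment joining them. An algorithm with a fixed sample budget and error at most $1/4$ at both needs at least $\chi/(256\bar\chi_0)$ samples.*

If $\Lambda(\theta)>1$, compactness gives a parameter within $\ell_\infty$ distance $\Lambda^{-1/2}$ of $\theta$ whose susceptibility equals $\Lambda$. When $\chi_0$ is bounded, some nearby parameter thus requires $\Omega(\Lambda)$ samples. Part (b) also limits Corollary 4.1. The single model $p_\theta$ has error $O(\bar\chi_0/\chi)$ for two data distributions whose targets are far apart.

**Theorem 5.2 (The logarithm is necessary).** *Fix $z_0\in\mathbb R$ and $2\le k\le n$. Take independent bits, form $m=\lfloor n/k\rfloor$ disjoint blocks of size $k$, and require the bits in each block to agree. Then $\Lambda(\theta)\le k$ for all $\theta$. An algorithm with a fixed budget of $N$ samples and error at most $\varepsilon\le1/4$ whenever $\max_j|k\theta_j-z_0|\le1$ satisfies*

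$$N\ge ck\log(m/\varepsilon)-Ck,$$

*where the constants depend only on $z_0$.*

An exact algorithm can be truncated at four times its largest expected cost. Taking $z_0=0$ therefore shows that the sample bounds in both Theorems 3.1 and 3.2 are optimal in the worst case over instances with $\Lambda\le k$, for $k\le n^{1-\Omega(1)}$. Taking $k=2$ and $z_0=18$ shows that the logarithm is necessary in Corollary 3.3(a).

**Proposition 5.3 (The graph is necessary).** *Let $n$ be large and even, and suppose $G$ is known only to be a perfect matching. There are a fixed constraint set and a family of binary fields with $\|\theta\|_\infty\le1$ and $\Lambda=1$ for which error $1/4$ requires $\Omega(n)$ samples.*

**Limitations.** The upper bounds require a fully observed Markov field on a known graph. They do not cover the arbitrary data distributions allowed by Anonymous (2026). The constants can be exponential in the degree or worse. For data with large $\chi_0$, the upper bound need not be optimal on each instance.

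## 6 Conclusion

For a bounded Markov field on a known sparse graph, the target's susceptibility bounds the data cost of conditioning, however rare feasibility is. This cost can be exponentially smaller than the cost of learning the distribution. It remains open whether the exact sampler can run in polynomial time whenever the known-parameter problem is tractable, and what replaces $\Lambda$ when some variables are hidden.

## A Extracting coins from samples

Define $b$ by $4b=1/(1+e^B)$, so that every $a_j$ lies in $[4b,1-4b]$. The first part of the next proof is the coding method of Besag (1974).

**Lemma A.1.** *Independent samples from $p_\theta$ can be converted into mutually independent sequences of $\mathrm{Bernoulli}(a_j)$ flips, one for each feature. For every $y\ge0$, with probability at least $1-e^{-y}$, the following holds for all $M\ge1$: the first $M$ flips of every sequence are determined by the first $C(M+\log n+y)$ samples.*

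*Proof.* Properly color $G$ with $d+1$ colors, and assign samples to color classes cyclically. Suppose a sample $X$ is assigned to the class $W$. For each $v\in W$, append $X_v$ to a list indexed by $v$ and by the values $z$ of $X$ on the neighbors of $v$.

Condition on all sample coordinates outside their assigned classes. This fixes which list receives each entry. By the Markov property, the entries are then independent, and those in list $(v,z)$ have law $p_v(\cdot\mid z)$, the conditional law at $v$. Single-site conditional probabilities are at least $c$, so each list receives an entry with probability at least $c$ in each cycle. The lists are therefore infinite, independent, and identically distributed within each list.

For $j=(S,y')$, fix $v\in S$. For $I\subseteq S\setminus\{v\}$, let $z_I$ equal $y'$ on $I$ and zero on the other neighbors of $v$. Möbius inversion gives

$$\theta_j=\sum_{I\subseteq S\setminus\{v\}}(-1)^{|S|-1-|I|}\log\frac{p_v(y'_v\mid z_I)}{p_v(0\mid z_I)} .$$

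A trial reads one entry from each list $(v,z_I)$. It returns heads if the entries equal $y'_v$ for all positive terms and $0$ for all negative terms. It returns tails for the opposite pattern, and is discarded otherwise. A trial is conclusive with probability at least $c$, and its odds of heads are $e^{\theta_j}$. Boundedly many features use each list, so we can give them disjoint residue classes of positions.

By two Chernoff bounds, $C(M+s)$ samples fail to supply $M$ flips of a given coin with probability at most $e^{-s}$. Take $s=M+\log J+y$ and sum over $j$ and $M$. ∎

Since the bound is uniform in $M$, using a random number $M$ of flips per coin costs at most $C(\mathbb EM+\log n)$ expected samples. From now on we work with the coins.

## B An unbiased estimate with a narrow range

An average of $O(r^{-2})$ flips has error larger than $r$ with constant probability. We need an estimate of similar cost that almost never does so. It must also remain unbiased if our preliminary guess is wrong. We combine Rao–Blackwellization after stopping (Girshick et al., 1946) with a random walk in the spirit of Nacu & Peres (2005).

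Fix a guess $\bar a\in[4b,1-4b]$, a radius $0<r\le b$ and an integer $t\ge2$. Put $K=\lceil C_1/r^2\rceil$, where $C_1$ is a large constant. Call a number $s$ *near* if $|s-\bar a|\le r$, and *far* otherwise.

**Lemma B.1.** *There is a procedure that flips a coin of unknown bias $a\in[4b,1-4b]$ a random number $M$ of times and returns $s\in[0,1]$, with these properties.*

1. *For every $a$, we have $\mathbb Es=a$, $\mathbb EM\le CKt$ and $\mathbb P(s\text{ is near})>0$.*
2. *If $|a-\bar a|\le K^{-1/2}$, then $\mathbb P(s\text{ is far})\le e^{-t}$ and $\mathbb Ee^{cM/K}\le C$.*

*Proof.* Put $k_+=\lceil K\bar a+2\sqrt K\rceil$ and $k_-=\lfloor K\bar a-2\sqrt K\rfloor$. Count the heads $Z$ in $K$ flips. If $k_-\le Z\le k_+$, return $Z/K$, which is near for large $C_1$.

Suppose $Z=k_++h$ with $h\ge1$. The case $Z<k_-$ is symmetric. Put $\beta=k_+/K\in[2b,1-2b]$, and run a $\pm1$ walk from $2h$. To take a step, flip the unknown coin and a private $\beta$-coin until they differ, and move up if the unknown coin shows heads. The odds of an upward step are

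$$\lambda=\frac{a(1-\beta)}{(1-a)\beta}.$$

If the walk has not reached zero within $2Kt$ steps, return $Z/K$. By the ballot theorem, the probability of having excess $h$ and first reaching zero at the even time $i$ is

$$\binom K{k_++h}a^{k_++h}(1-a)^{K-k_+-h}\cdot\frac{2h}{i}\binom i{i/2+h}\frac{\lambda^{i/2-h}}{(1+\lambda)^i}.$$

As a function of $h$, this is proportional to

$$\mathbb P(H=h)\;h\binom i{i/2+h},\qquad H=\mathrm{Binomial}(K,\beta)-k_+ .$$

Thus $\mathbb E[h\mid i]$ does not depend on $a$. If the walk reaches zero at a time $i\le2Kt$, return $\beta+\mathbb E[h\mid i]/K$. The output is a conditional expectation of $Z/K$, so it is unbiased. Each step takes a geometric number of flips with success probability at least $2b$, independently of its direction. This proves property 1.

The coefficient $\binom i{i/2+h}$ is nonincreasing in $h\ge0$. Hence

$$\mathbb E[h\mid i]\le\frac{\mathbb EH_+^2}{\mathbb EH_+}\le C\sqrt K .$$

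Here we used $\mathbb EH=0$ and $2\mathbb EH_+=\mathbb E|H|\ge(\mathbb EH^2)^{3/2}(\mathbb EH^4)^{-1/2}\ge c\sqrt K$. For large $C_1$, the output is therefore near unless the walk times out.

Now suppose $|a-\bar a|\le\eta:=K^{-1/2}$. Then $\beta-a\ge\eta$, so a step has mean at most $-\tanh(2\eta)\le-\eta$. Hoeffding's lemma gives

$$\mathbb Ee^{\eta\cdot\mathrm{step}}\le e^{-1/(2K)},\qquad \mathbb Ee^{2\eta(Z-k_+)}\le e^{-3/2}.$$

Apply Markov's inequality and add the two symmetric cases. A walk is started and has not reached zero after $i$ steps with probability at most $e^{-i/(2K)}$. Both claims in property 2 follow. ∎

## C A block of refitting rounds

Fix $L\ge1$ and an integer $t\ge\max\{2,\log J\}$. Put $r=c_0L^{-1/2}$, where the small constant $c_0$ is chosen in Lemma C.3, and define $K$ as above.

For each $j$, let $\bar a_j$ be the average of $Kt$ flips, clipped to $[4b,1-4b]$. Call this *pilot* accurate if $|\bar a_j-a_j|\le K^{-1/2}$. By Hoeffding's inequality, accuracy fails with probability at most $2e^{-2t}$.

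### C.1 The joint distribution

Condition on the pilots. Let $Q_j$ be the law of the estimate in Lemma B.1 with guess $\bar a_j$. Let $\tilde Q_j$ be that law conditioned on being near. For a law $Q$ on $[0,1]$ and $\tau\in\{0,1\}$, write $Q^\tau$ for its normalized reweighting by $\ell(\cdot,\tau)$.

We smooth the near estimates. Let $\rho$ be the density proportional to $e^{-z^2}$ on $[-1,1]$, let $v$ be its variance, and put $R=4r/v$. For a near value $s$ in coordinate $j$, define

$$\rho_s(u)=\frac{\rho(z)}R\Big(1+\frac{s-\bar a_j}{4r}\,z\Big),\qquad z=\frac{u-\bar a_j}R\in[-1,1]. \tag{3}$$

This is a probability density with mean $s$, and it is affine in $s$. For small $c_0$, its support lies in $[2b,1-2b]$. For far $s$, let $\rho_s$ be the point mass at $s$.

Consider the joint distribution

$$\Pi(x,ds,du)\propto w(x)\prod_j\ell(u_j,T_j(x))\,Q_j(ds_j)\,\rho_{s_j}(du_j).$$

By unbiasedness, its $x$-marginal is $\pi^a=\pi_\theta$, whether or not the pilots are accurate. Given $(s,u)$, the assignment has law $\pi^u$. Given $x$, the pairs $(s_j,u_j)$ are independent, with $s_j\sim Q_j^{T_j(x)}$ and then $u_j\sim\rho_{s_j}^{T_j(x)}$.

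### C.2 The table and its kernel

All data used by the block are collected in advance in a *table*. Besides the pilots, it contains the following independent entries for each $j$, obtained by rejection sampling from $Q_j$.

- For round $0$, it contains $s^0_{0j}\sim Q_j^0$ and $s^1_{0j}\sim Q_j^1$.
- If at least one of these is near, then for each round $i=1,\dots,t$ it contains $s^*_{ij}\sim\tilde Q_j$, $s^0_{ij}\sim\tilde Q^0_j$ and $s^1_{ij}\sim\tilde Q^1_j$.

**Algorithm 1 (One block).** Start from $x$ with $w(x)>0$. For $i=0,\dots,t$, do the following, where $\tau_j=T_j(x)$ refers to the current assignment.

1. If $i=0$, set $s_j=s_{0j}^{\tau_j}$ for every $j$.
2. If $i\ge1$, keep every far $s_j$. Independently replace every near $s_j$ by $s^*_{ij}$ with probability
$$\gamma_j=\frac{\ell(s^*_{ij},\tau_j)}{\ell(\bar a_j,\tau_j)+r}\in[1-Cr,1],$$
and by $s^{\tau_j}_{ij}$ otherwise.
3. Draw $u_j\sim\rho_{s_j}^{\tau_j}$ independently.
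4. Draw a new $x\sim\pi^u$.

The current assignment always has positive weight under $u$, so step 4 is well defined. A table $\omega$ thus determines a Markov kernel $P_\omega$ on the support of $w$. This kernel can be written down without knowing $\theta$.

**Lemma C.1 (Invariance).** *For every $L$, we have $\pi_\theta\,\mathbb E[P_\omega]=\pi_\theta$.*

*Proof.* Condition on the pilots. We may imagine that the entries for rounds $i\ge1$ are always generated, since the omitted ones are never used. Each round then reads entries that are independent of everything before it.

If $x\sim\pi_\theta$, steps 1 and 3 of round $0$ produce $(x,s,u)\sim\Pi$. In step 2, an accepted $s^*_{ij}$ has law $\tilde Q_j^{\tau_j}$, and so does the alternative. Steps 2 and 3 therefore resample the near pairs from their conditional law under $\Pi$, given $x$, the set of near coordinates and the far pairs. Step 4 resamples $x$ from its conditional law. Every update preserves $\Pi$. ∎

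Call a table *good* if all pilots are accurate and all round-$0$ entries are near.

**Lemma C.2 (Cost).** *A table is good with probability at least $1-CJe^{-t}$. The largest number $M$ of flips it takes from any coin satisfies $\mathbb EM\le CLt$ and $\mathbb P(M>CLt)\le CJe^{-t}$.*

*Proof.* The first claim follows from Lemma B.1 and $Q_j^\tau\le Q_j/(4b)$.

Suppose pilot $j$ is accurate. Each of the at most $3t+2$ rejection samplers then accepts with probability at least $c$. Apply a Chernoff bound to the number of calls to Lemma B.1, and its exponential moment bound to their total cost. Coin $j$ is flipped more than $CKy$ times with probability at most $e^{-y}$, for every $y\ge t$. A union bound gives the stated tail. Since $t\ge\log J$, the expected maximum over accurate pilots is at most $CKt$.

Suppose pilot $j$ is inaccurate, and put $\alpha=Q_j(\text{near})$. Round $0$ needs at most $C$ expected calls. The later entries are generated with probability at most $C\alpha$, and then need at most $Ct/\alpha$ expected calls. By Wald's identity, the expected cost is at most $CKt^2$. All inaccurate pilots together contribute at most $2Je^{-2t}\cdot CKt^2\le CKt$. Finally, $K\le CL$. ∎

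### C.3 Forgetting the starting point

For a good table, $u$ always lies in the box $U=\prod_j[\bar a_j-R,\bar a_j+R]$. For $u\in U$ and $w(y)>0$, let $F_y(u)$ be the probability that the block ends at $y$ when step 4 of round $0$ uses $u$. The table is held fixed in this probability.

We use the Bakry–Émery inequality on a convex set (see Bobkov & Ledoux, 2000). If a density $\nu$ on $U$ satisfies $\nabla^2\log\nu\preceq-R^{-2}I$, and $\tilde\nu\propto f\nu$ for a smooth $f>0$, then

$$\mathrm{KL}(\tilde\nu\|\nu)\le\tfrac12R^2\,\mathbb E_{\tilde\nu}\|\nabla\log f\|_2^2 . \tag{4}$$

**Lemma C.3 (Pointwise forgetting).** *If $c_0$ is small enough, $L\ge\Lambda(\theta)$ and the table is good, then*

$$F_y(u)\ge\exp(-CJe^{-t})\,F_y(u')\qquad\text{for all }y\text{ and all }u,u'\in U .$$

*Proof.* The constants $C$ in this proof do not depend on $c_0$. Fix a round $i\ge1$.

*Step 1: the estimates depend weakly on the assignment.* Given $T_j(x)=\tau$, the new $u_j$ has density

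$$\varphi_j^\tau=\gamma_j\,\rho^\tau_{s^*_{ij}}+(1-\gamma_j)\,\rho^\tau_{s^\tau_{ij}} .$$

Since $\rho_s$ is affine in $s$, this equals $\rho^\tau_{\sigma^\tau}$ for a convex combination $\sigma^\tau$ of $s^*_{ij}$ and $s^\tau_{ij}$. The latter value has weight at most $Cr$, and the two values differ by at most $2r$. Hence $|\sigma^1-\sigma^0|\le Cr^2$.

Put $\kappa^\tau=(\sigma^\tau-\bar a_j)/(4r)$, so that $|\kappa^\tau|\le1/4$ and $|\kappa^1-\kappa^0|\le Cr$. By (3),

$$g_j(u):=\log\frac{\varphi_j^1(u)}{\varphi_j^0(u)}=\log\frac{1+\kappa^1z}{1+\kappa^0z}+\log\frac u{\sigma^1}-\log\frac{1-u}{1-\sigma^0}.$$

Consequently,

$$|g_j|\le Cr,\qquad |g_j'|\le C,\qquad(\log\varphi_j^\tau)''\le-2R^{-2}. \tag{5}$$

The last bound holds because $\varphi_j^\tau$ is $e^{-z^2}$ times positive affine functions.

*Step 2: the next estimate is strongly log-concave.* Given the previous vector $u\in U$, the next vector $\xi$ has density

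$$\nu_u(\xi)=\prod_j\varphi_j^0(\xi_j)\cdot\mathbb E_{\pi^u}\exp\langle g(\xi),T\rangle .$$

Put $\theta'=\mathrm{logit}(u)+g(\xi)$. Both $\theta'$ and $\mathrm{logit}(u)$ are within $\ell_\infty$ distance $Cr$ of $\theta$, which is at most $\frac12L^{-1/2}$ for small $c_0$. With $m_j=\mathbb E_{\pi_{\theta'}}T_j$ and $D=\mathrm{diag}(g_j'(\xi_j))$, differentiation gives

$$\nabla^2\log\nu_u=\mathrm{diag}\big((1-m_j)(\log\varphi_j^0)''+m_j(\log\varphi_j^1)''\big)+D\,\mathrm{Cov}_{\pi_{\theta'}}(T)\,D .$$

By (1) and (5), this is at most $(-2R^{-2}+CL)I$. For small $c_0$, it is at most $-R^{-2}I$.

*Step 3: logarithmic gradients contract.* Let $f>0$ be smooth on $U$ with $\|\nabla\log f\|_2\le A$. Put

$$\phi(x)=\mathbb E[f(\xi)\mid x],\qquad F(u)=\int f\,d\nu_u=\mathbb E_{\pi^u}\phi .$$

Let $\tilde\pi\propto\phi\,\pi^u$ and $\delta=\mathbb E_{\tilde\pi}T-\mathbb E_{\pi^u}T$. Differentiating (2) gives

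$$\partial_j\log F(u)=\frac{\delta_j}{u_j(1-u_j)}. \tag{6}$$

Reweight the joint law of $(x,\xi)$ by $f(\xi)$. The new $x$-marginal is $\tilde\pi$, and the relative entropy of the joint laws equals that of their $\xi$-marginals. Data processing and (4) give

$$\mathrm{KL}(\tilde\pi\|\pi^u)\le R^2A^2/2 .$$

Now take $h=\delta/(2L)$. Since $\|h\|_\infty\le\frac12L^{-1/2}$, the bound $\chi\le L$ holds on the segment from $\mathrm{logit}(u)$ to $\mathrm{logit}(u)+h$. The variational formula for relative entropy and Taylor's theorem yield

$$\mathrm{KL}(\tilde\pi\|\pi^u)\ge\langle h,\delta\rangle-\tfrac L2\|h\|_2^2=\frac{3\|\delta\|_2^2}{8L}.$$

Combining these bounds with (6) gives $\|\nabla\log F\|_2\le C\sqrt L\,RA$. This is at most $A/e$ for small $c_0$.

*Step 4: iteration.* Start from $f(u)=\pi^u(y)$, whose logarithmic gradient has norm at most $C\sqrt J$. Apply Step 3 to rounds $t,t-1,\dots,1$. This gives $\|\nabla\log F_y\|_2\le C\sqrt Je^{-t}$. The convex set $U$ has diameter at most $\sqrt J$, which proves the lemma. ∎

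## D Proofs of the sampling theorems

**Proof of Theorem 3.1.** Take $t=\lceil C\log n\rceil$ with $C$ large. For stages $i=0,1,\dots$, generate a fresh table with $L=2^i$, and let $P_i$ be its kernel. Compute

$$\mu_i(y)=\min_xP_i(x,y),\qquad c_i=\sum_y\mu_i(y).$$

With probability $1-c_i$, continue to the next stage. Otherwise stop and draw $Y\sim\mu_i/c_i$. Then, for $l=i-1,\dots,0$, replace $Y$ by a draw from

$$\frac{P_l(Y,\cdot)-\mu_l}{1-c_l}.$$

Output $Y$.

Suppose $2^i\ge\Lambda(\theta)$ and the table is good. Each $P_i(x,y)$ is an average of values of $F_y$, so Lemma C.3 gives $c_i\ge\exp(-CJe^{-t})$. By Lemma C.2, every stage with $2^i\ge\Lambda(\theta)$ stops with probability at least $3/4$, independently of the earlier stages. The algorithm therefore stops almost surely.

For exactness, fix $I$. Draw an assignment from $\pi_\theta$ independently of the tables, and apply $P_{I-1},\dots,P_0$. By Lemma C.1, the result has law $\pi_\theta$. Implement each $P_l$ as a mixture: with probability $c_l$ draw from $\mu_l/c_l$, and otherwise use the residual kernel above. With shared randomness, the result equals our output whenever the algorithm stops before stage $I$. Letting $I\to\infty$ proves exactness.

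Put $i_0=\lceil\log_2\Lambda(\theta)\rceil$. By Lemma C.2, the expected maximum number of flips of a coin is at most

$$Ct\sum_{i\ge0}2^i\,4^{-(i-i_0)_+}\le C\Lambda(\theta)\log n .$$

Lemma A.1 converts this into the sample bound. ∎

**Proof of Theorem 3.2.** Take $t=\lceil C\log(n/\varepsilon)\rceil$ and generate one table. Return an arbitrary assignment if this needs more than $CLt$ samples or if a round-$0$ entry is far. Otherwise draw $x\sim\pi^{\bar a}$, run rounds $1,\dots,t$, and return $x$.

By Lemmas A.1 and C.2, the table is good and within budget except with probability $CJe^{-t}$. For such a table, Lemma C.3 shows that the output law is within $CJe^{-t}$ of $\pi_\theta P_\omega$. The latter averages to $\pi_\theta$ by Lemma C.1. With an exact subroutine, the error is therefore at most $\varepsilon$.

On a good table, all $t+1$ subroutine inputs lie within $L^{-1/2}$ of $\theta$. An inexact subroutine thus adds at most $(t+1)\varepsilon'$. The remaining work consists of the finite sums in Lemma B.1 and one-dimensional rejection sampling. ∎

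## E Bounding the susceptibility

**Proof of Corollary 3.3(a).** Put $D=(\Delta+1)^2$. We may assume $p_\star=1/(2000D)$. Fix $\theta'$ with $\|\theta'-\theta\|_\infty\le\min\{p_\star,1/(2k)\}$.

Draw the variables independently according to the single-site parameters of $\theta'$. Each $A_i$ has probability at most $p_0:=4p_\star$. After scaling, each clique $S$ with $|S|\ge2$ contributes a factor $f_S(x_S)\in[1-p_0,1]$. Give $S$ a private finite-valued variable and a bad event that has probability $1-f_S(x_S)$ given $x$. Conditioning on the absence of all bad events gives $\pi_{\theta'}$. Every event has probability at most $p_0=1/(500D)$, and their dependency graph has degree at most $\Delta$.

Attach each feature to an event whose scope contains its variables. Each event receives $O(1)$ features. A variable in no event is independent of all others and can be ignored.

Take two independent copies $X,X'$ of the product space. Let $I_e$ indicate that event $e$ occurs in at least one copy, and put $\tilde T_j=T_j(X)-T_j(X')$. Then

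$$2\,\mathrm{Cov}_{\pi_{\theta'}}(T_j,T_{j'})=\frac1{Z}\,\mathbb E\Big[\tilde T_j\tilde T_{j'}\prod_e(1-I_e)\Big],\qquad Z=\mathbb E\prod_e(1-I_e).$$

We apply the 2-tree expansion of Liu et al. (2026). Start with the set $\mathcal T$ consisting of the event attached to $j$. Repeatedly take the first unexpanded factor $1-I_e$ at distance exactly two from $\mathcal T$. Split it into the terms $1$ and $-I_e$, and add $e$ to $\mathcal T$ in the second case.

Each final set $\mathcal T$ arises at most once. It is independent in the dependency graph and connected in its square. Its term contains $I_e$ for every nonroot member of $\mathcal T$, some factors $1-I_e$ at distance at most one, and all factors $1-I_e$ at distance greater than two. Call the events in this last group *distant*. Their variables are disjoint from those of the events at distance at most one.

If the event attached to $j'$ is distant, the expectation of the term factorizes. The factor containing $\tilde T_j$ changes sign when the copies are exchanged, so the term vanishes. Only $O(D|\mathcal T|)$ features $j'$ remain. For each of them, the term has absolute value at most

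$$(2p_0)^{|\mathcal T|-1}\,\mathbb E\prod_{e\text{ distant}}(1-I_e).$$

Since $2p_0\le4p_0(1-4p_0)^\Delta$, the local lemma shows that $I_e=1$ has probability at most $4p_0$ given that any collection of the other indicators vanishes. At most $D|\mathcal T|$ events are not distant. The last expectation is therefore at most $(1-4p_0)^{-D|\mathcal T|}Z\le2^{|\mathcal T|}Z$.

There are at most $(\mathrm eD)^{l-1}$ choices of $\mathcal T$ of size $l$. Hence

$$\sum_{j'}|\mathrm{Cov}_{\pi_{\theta'}}(T_j,T_{j'})|\le O(D)\sum_{l\ge1}l\,(4\mathrm e\,p_0D)^{l-1}=O(D).$$

Thus $\chi$ is bounded on a box of constant radius around $\theta$, and $\Lambda(\theta)=O(1)$.

For the subroutine, we use Theorem 1.1 and Remark 1.2 of Jain et al. (2026). They sample a product distribution conditioned on avoiding bad events, within distance $\varepsilon'$ and in expected time polynomial in the input size and $1/\varepsilon'$. Their hypothesis is that, for some $x_e\in(0,1)$,

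$$\mathbb P(e)\le\frac{x_e}{100}\prod_{1\le\mathrm{dist}(e,e')\le2}(1-x_{e'}).$$

This holds here with $x_e=1/(D+1)$. Impose a polynomial time limit on each call, which adds a small error by Markov's inequality. Theorems 3.1 and 3.2 now apply. ∎

**Proof of Corollary 3.3(b).** The basis generating polynomial $g$ of a matroid is log-concave on the positive orthant (Anari et al., 2018). At $z_j=e^{\theta_j}$, the matrix with entries $z_iz_j\,\partial_i\partial_j\log g$ equals $\mathrm{Cov}(T)-\mathrm{diag}(\mathbb ET)$. Hence $\chi\le1$ everywhere and $\Lambda=1$. The basis exchange walk samples these weighted distributions in polynomial time (Anari et al., 2019). ∎

## F Proofs of the lower bounds

**Proof of Theorem 5.1.** Let $h$ be a top unit eigenvector of $\mathrm{Cov}_{\pi_\theta}(T)$, and put $f=\langle h,T\rangle$.

For (a), assume $\mathbb E_\theta N<\infty$. Wald's identity and data processing give

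$$\mathrm{KL}(\pi_\theta\|\pi_{\theta+\delta h})\le\mathbb E_\theta N\cdot\mathrm{KL}(p_\theta\|p_{\theta+\delta h}).$$

Divide by $\delta^2/2$ and let $\delta\to0$. This gives $\chi\le\mathbb E_\theta N\cdot\mathrm{Var}_{p_\theta}(f)\le\mathbb E_\theta N\cdot\chi_0(\theta)$.

For (b), take $\delta=4/\sqrt\chi$ and $\theta_\pm=\theta\pm\delta h$. Let $f,f'$ be independent copies under $\pi_\theta$. The affinity $\alpha=\sum_x\sqrt{\pi_{\theta_+}(x)\pi_{\theta_-}(x)}$ satisfies

$$\alpha^{-2}=\mathbb Ee^{\delta f}\,\mathbb Ee^{-\delta f}=\mathbb E\cosh\big(\delta(f-f')\big)\ge1+\delta^2\chi=17 .$$

The targets are therefore at distance at least $1-\alpha\ge3/4$. Taylor's theorem gives the stated relative entropy bound, and also $\mathrm{KL}(p_{\theta_+}\|p_{\theta_-})\le32\bar\chi_0/\chi$. The algorithm's two output laws must differ by at least $1/4$. Pinsker's inequality then gives $1/16\le16N\bar\chi_0/\chi$. ∎

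**Proof of Theorem 5.2.** The blocks are independent under the target, and each has covariance norm at most $k/4$. Thus $\Lambda\le k$.

Give all bits of a block the parameter $z/k$, with $z\in I=[z_0-1,z_0+1]$. Under the target, the block is all ones with probability $f(z)=1/(1+e^{-z})$. Let $\mathcal G$ consist of the functions $g(z)=\mathbb E_z\psi(D)$, where $D$ denotes the $Nk$ observed bits of the block and $0\le\psi\le1$.

*One block.* Each $g\in\mathcal G$ is analytic on $|\mathrm{Im}\,z|\le5$, where

$$|g(z)|\le\Big(\frac{1+|e^{z/k}|}{|1+e^{z/k}|}\Big)^{Nk}\le\cos\Big(\frac{\mathrm{Im}\,z}{2k}\Big)^{-Nk}\le e^{CN/k}.$$

The function $H(z)=(1+e^{-z})g(z)-1$ satisfies $H(\mathrm i\pi)=-1$. It is bounded by $Ce^{CN/k}$ on the rectangle $|\mathrm{Re}\,z|\le|z_0|+2$, $|\mathrm{Im}\,z|\le5$, and by $C\sup_I|g-f|$ on $I$. Let $\zeta>0$ be the harmonic measure of $I$, seen from $\mathrm i\pi$, in the rectangle slit along $I$. Subharmonicity of $\log|H|$ gives

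$$1\le\big(C\sup_I|g-f|\big)^{\zeta}\big(Ce^{CN/k}\big)^{1-\zeta}.$$

Thus $\sup_I|g-f|\ge\delta:=ce^{-CN/k}$ for every $g\in\mathcal G$. With the other parameters fixed, the probability that the algorithm outputs ones on this block belongs to $\mathcal G$. Hence $\delta\le\varepsilon$.

*Many blocks.* The set $\mathcal G$ is convex and compact. By Hahn–Banach separation, there are a probability measure $\nu$ on $I$ and a function $\phi:I\to\{\pm1\}$ such that $\int\phi(f-g)\,d\nu\ge\delta$ for all $g\in\mathcal G$.

Draw the block parameters $z_i$ independently from $\nu$. Let $Y_i$ indicate that output block $i$ is all ones, and put $V=\frac1m\sum_i\phi(z_i)Y_i$. Under the target, $V$ has mean $v_0=\int\phi f\,d\nu$ and variance at most $1/m$.

For the algorithm, put $\phi_i=\mathbb E[\phi(z_i)\mid D_i]$, where $D_i$ is the data of block $i$. Then

$$V\le\frac1m\sum_i(\phi_i)_++\frac1m\sum_i\big(\phi(z_i)-\phi_i\big)Y_i .$$

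The first average has mean $\max_{g\in\mathcal G}\int\phi g\,d\nu\le v_0-\delta$ and variance at most $1/m$. Given the data and the output, the $z_i$ are independent with their individual posterior laws. The second average therefore has mean zero and variance at most $1/m$.

By Chebyshev's inequality, the event $V>v_0-\delta/3$ has probability at least $1-9/(m\delta^2)$ under the target, and at most $18/(m\delta^2)$ under the algorithm. Since the error is at most $1/4$, we obtain $\delta^2\le36/m$. Together with $\delta\le\varepsilon$, this gives $\delta^3\le36\varepsilon/m$, which is the claimed bound. ∎

**Proof of Proposition 5.3.** Let $n=2m$, and write an assignment as $(\xi,\eta)\in\{\pm1\}^m\times\{\pm1\}^m$. Put $\beta=4/\sqrt m$. For each permutation $\sigma$, define

$$p_{\sigma,\pm}(\xi,\eta)=4^{-m}\prod_i\big(1\pm\beta\,\xi_i\eta_{\sigma(i)}\big).$$

Require $\xi_i=1$ for all $i$. For large $m$, the parameters have absolute value at most one. For any parameters on the matching, the pairs are independent under the target and have three features each, so $\Lambda=1$.

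Under the target, the $\eta_i$ are independent with mean $\pm\beta$, whatever $\sigma$ is. By Chebyshev's inequality, the two targets are at distance at least $7/8$.

Choose $\sigma$ uniformly, and let $P_\pm$ be the resulting law of $N$ samples. Put $y_l=(1+\beta^{2l})^N$. We use the standard second-moment calculation for a hidden permutation. The second moment of the density of $P_\pm$ relative to the uniform law is $\mathbb E\prod_ly_l^{c_l}$, where $c_l$ counts the $l$-cycles of a uniform permutation. The cycle index formula gives

$$\mathbb E\prod_ly_l^{c_l}=[z^m]\,\frac1{1-z}\exp\Big(\sum_l\frac{(y_l-1)z^l}l\Big)\le\exp\Big(\sum_l\frac{y_l-1}l\Big)\le e^{CN\beta^2}$$

when $N\beta^2\le1$. If $N\le cn$, both $P_+$ and $P_-$ are therefore within $1/8$ of uniform. The corresponding output laws differ by at most $1/4$, so some instance has error at least $5/16$. ∎

## G Further related work

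**Sampling under local-lemma conditions.** Liu et al. (2026), Achlioptas (2026) and Jain et al. (2026) sample conditioned product distributions under quadratic conditions, and the first of these gives an exact sampler in near-linear expected time. These works concern computation when the variable distributions are available. We bound the number of observations of an unknown, possibly correlated distribution. Appendix E uses the expansion of Liu et al. on pairs of assignments, as Achlioptas also does.

**Bernoulli factories.** Theorem 3.1 contains a factory for the rational functions (2). Rejection sampling and Bernoulli races (Dughmi et al., 2017) realize such functions, but can need exponentially many flips here. The closest exact construction is that of Morina et al. (2022), who realize rational functions by coupling from the past. Fotakis et al. (2022) combine learning with coupling from the past for pairwise comparison data. Our contribution is a bound in terms of the covariance on an exponentially large state space, together with matching lower bounds. The final correction in Appendix D is the multigamma form (Murdoch & Green, 1998) of the method of Propp & Wilson (1996).

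**Auxiliary variables.** Invariance under unbiased estimates is the pseudo-marginal principle (Andrieu & Roberts, 2009). Log-concave auxiliary fields and covariance bounds under tilts appear in Bauerschmidt & Bodineau (2019) and Chen & Eldan (2022). Lemma C.3 adapts these ideas to a sequence of different kernels determined by fixed data. That is what makes the common part of the transition probabilities observable.

**Sampling without learning.** Sample amplification (Axelrod et al., 2020) and reductions between statistical models (Lou et al., 2024) also transform samples without accurately estimating their source. They give approximate transformations for particular tasks and families, rather than exact conditioning on arbitrary constraints.
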